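# How soon can superlinear convergence begin? Strongly convex problems with a random linear term

Claude

*Autonomous unpublished manuscript*

ABSTRACT: We count the queries needed to solve $\nabla f(x)=b$ to within $e^{-K}$, $K\ge1$. Here $f$ is an arbitrary strongly convex function on $\mathbb R^n$ with condition number $Q\ge2$, and $b$ is a standard Gaussian vector. No modulus of continuity is assumed for the Hessian. 1) Every randomized algorithm, even one that sees all derivatives, needs for some $f$ at least $cK/\ln(2+K/n)-2$ queries on average. 2) A global method of Newton type, using only values and gradients, needs on average at most $C[n^*+K/\ln(2+K/n^*)]$ queries, where $n^*=n\min(n,\sqrt Q)\ln^5(3nQK)$. Thus for fixed $Q$, uniform superlinear convergence on average begins after about $n$ digits, up to logarithmic factors, and it cannot begin sooner.

KEYWORDS: Global Newton methods, average-case complexity, smoothed analysis, superlinear convergence

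Let $C(\mu,\lambda)$ be the class of twice differentiable functions on $\mathbb R^n$ with $\mu I\le f''\le\lambda I$, where $0<\mu<\lambda$. Put $Q=\lambda/\mu$ and $T=\min(n,\sqrt Q)$. Nemirovski and Yudin (1979) showed that in the worst case each digit of the minimizer costs about $T$ queries, up to a logarithm. Goldstein (1989) concluded that global Newton methods are no better than linearly convergent over this class, whatever their asymptotic rate on a single function. Sharper worst-case results are in Drori and Taylor (2022). Lower bounds with higher derivatives are in Arjevani, Shamir and Shiff (2019) and, for fixed points, in Jang and Ryu (2026). The explicit superlinear rates of Rodomanov and Nesterov (2021) and of Jiang, Jin and Mokhtari (2023) rest on a Lipschitz-type condition on the Hessian.

One may ask, in the spirit of Smale (1985), whether Goldstein's conclusion describes the usual problem or only an exceptional one. Earlier average-case studies draw the function at random. See Novak, Ritter and Woźniakowski (1995) for smooth scalar equations, and Pedregosa and Scieur (2020) for quadratics. We let an adversary choose $f$ from the whole class, and draw only the linear term of $f(x)-\langle b,x\rangle$ at random. This is a smoothed analysis in the sense of Spielman and Teng (2004); see also Cortild and Cartis (2026).

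The answer depends on the ratio of the number of digits to the dimension. Over the first $n$ digits convergence remains linear, even on average and even with exact Hessians (Theorem 2). On the other hand, the worst-case price has to be paid for only $n$ digits, times a power of a logarithm. The other digits cost a bounded number of gradients each, whatever the value of $Q$, and eventually much less (Theorem 3). For fixed $Q$ and at least logarithmically many digits, the two bounds agree up to a constant, except in a narrow range where they may differ by a factor $\ln\ln n$. For large $Q$ they agree at high accuracy. We do not determine the cost for large $Q$ at moderate accuracy.

Several ideas in the upper bound are borrowed.

- That a Lipschitz map is nearly affine at most scales is due to Dorronsoro (1985). Hytönen and Naor (2019) study this by the heat flow.
- The gradual revealing of $b$ is a simple case of the localization of Eldan (2013).
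- The change of variables in Lemma 4 is the one behind the transport inequality of Talagrand (1996).
- Log-determinant potentials for secant methods come from Byrd and Nocedal (1989). Ours is a form of the divergence studied by Sra (2016).
- Revising the matrix only after a rejected step appears in Jiang, Jin and Mokhtari (2023). The power method with inexact products is analyzed by Hardt and Price (2014).

Throughout, $F=\nabla f$, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the operator norm and $\|\cdot\|_F$ the Frobenius norm. The letter $g$ denotes a standard Gaussian vector and $\gamma$ its law. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

ALGORITHMS. An algorithm is given $n,\mu,\lambda,b$ and $\epsilon=e^{-K}$, with $K\ge1$. It may use random numbers and exact real arithmetic. It must stop at a point $x$ with $|F(x)-b|\le\epsilon$. A *first-order query* at $x$ returns $f(x)$ and $F(x)$. A *local query* returns the germ of $f$ at $x$, and hence every derivative that exists there.

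Let $b$ have law $\gamma$. The cost of an algorithm is the supremum of its expected number of queries over all $f\in C(\mu,\lambda)$ with $F(0)=0$. Let $N_1$ and $N_\infty$ be the least costs for first-order and for local queries. Then $N_\infty\le N_1$. By rescaling $x$, both depend on $\mu$ and $\lambda$ only through $Q$.

We use the following known result.

THEOREM 1. NESTEROV (1983), LEVIN (1965), NEWMAN (1965). There is a deterministic algorithm, SOLVE, which from a point $x$, a target $y$ and a tolerance $\tau$ produces $x'$ with $|F(x')-y|\le\tau$. It uses at most
$$CT\ln\big(2Q(1+|F(x)-y|/\tau)\big)$$
first-order queries.

The accelerated gradient method gives the factor $\sqrt Q$, and the method of centers of gravity gives the factor $n$. They are usually stated for the optimality gap of $f-\langle y,\cdot\rangle$, which lies between $|F-y|^2/2\lambda$ and $|F-y|^2/2\mu$.

THE HARD FUNCTIONS. We begin with the lower bound. We perturb $|x|^2/2$ on a nested family of cells, using the coordinates in rotation. Each perturbation displaces one coordinate of the root, and so decides which smaller cell has to be inspected next.

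Fix an integer $k\ge1$ and a small absolute constant $\delta<1/4$. The constants in Lemmas 1 and 2 do not depend on $\delta$. Put
$$\eta=\min\Big(\frac13,\frac{Q-1}{Q+1}\Big),\qquad a=\frac{c\,\eta\,\delta^2}{\lceil k/n\rceil},\qquad \theta=\frac1{\lceil 1/(a\delta^4)\rceil},\qquad h_j=\theta^j,$$
with $c$ small enough for Lemma 1. Note that $\theta\le1/4$. Write $x^{(j)}$ for the coordinate of $x$ whose index is congruent to $j$ modulo $n$. For $1\le j\le k$, the hyperplanes
$$x^{(l)}\in h_{l+1}\mathbb Z\quad(1\le l<j),\qquad x^{(j)}\in h_j\mathbb Z$$
cut $\mathbb R^n$ into closed *cells of level $j$*. Each level refines the preceding one.

For $l<j$ let $w_{jl}=\delta\,2^{-(j-l)}h_{l+1}$. Choose a smooth $\chi_{jl}:\mathbb R\to[0,1]$ that vanishes near $h_{l+1}\mathbb Z$ and equals $1$ at distance at least $w_{jl}$ from this set, with $|\chi_{jl}'|\le C/w_{jl}$ and $|\chi_{jl}''|\le C/w_{jl}^2$. Let $\phi(t)=\sin^4\pi t$. Give each cell $X$ of each level an independent weight $\omega_X$, uniform in $[-1,1]$. On a cell $X$ of level $j$ define
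$$f_j(x)=a\,\omega_X\,h_j^2\,\phi(x^{(j)}/h_j)\prod_{l<j}\chi_{jl}(x^{(l)}),$$
and set $f=|x|^2/2+\sum_{j\le k}f_j$. The *inner weights* of $X$ are $\omega_X$ and the weights of the cells of later levels contained in $X$.

LEMMA 1. For every choice of weights, $f$ is of class $C^2$, $F(0)=0$, $|\nabla f_j|\le h_j$ and $\|f''-I\|\le\eta$. Changing the inner weights of $X$ changes neither $f$ outside the interior of $X$, nor the image of that interior under $F$.

PROOF. The function $f_j$ vanishes with its first two derivatives on the boundaries of the cells of level $j$. This gives the first two assertions.

Since $h_j/w_{jl}\le4\delta^{-1}2^{-(j-l)}$, the product rule gives $|\nabla f_j|\le Cah_j/\delta\le h_j$. It also gives
$$|f_j''(x)[v,v]|\le \frac{Ca}{\delta^2}\Big(\sum_{l\le j}2^{-(j-l)}|v^{(l)}|\Big)^2\le\frac{Ca}{\delta^2}\sum_{l\le j}2^{-(j-l)}|v^{(l)}|^2 .$$
Each coordinate occurs at most $\lceil k/n\rceil$ times among $v^{(1)},\dots,v^{(k)}$. The sum over $j$ is therefore at most $Ca\delta^{-2}\lceil k/n\rceil|v|^2\le\eta|v|^2$.

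In particular $F$ is a bijection. The inner weights affect $f$ and $F$ only in the interior of $X$. Two bijections that agree outside a set give that set the same image. ∎

Thus $f$ has condition number at most $Q$. Let $z=F^{-1}(b)$. Call $z$ *$j$-regular* if
$$\operatorname{dist}(z^{(l)},h_{l+1}\mathbb Z)>w_{jl}\ \text{ for all } l<j,\qquad \operatorname{dist}(z^{(j)}/h_j,\tfrac12\mathbb Z)\ge\delta .$$
Almost surely $z$ is interior to one cell $X_j$ of each level.

Fix an algorithm with local queries, and count its answer as a last query. Say that level $j$ is *skipped* if some query lies in $X_j$, and the first such query $x$ satisfies $|x^{(j)}-z^{(j)}|\le h_{j+1}$.

LEMMA 2. For each $j\le k$, the probability that $z$ is not $j$-regular is at most $C\delta$. So is the probability that level $j$ is skipped.

PROOF. Fix $f$ and all coordinates of $b$ except $b_i$. The derivative of $b_i\mapsto z_i$ is a diagonal entry of $f''(z)^{-1}$, so it lies in $[3/4,3/2]$. Let $h\le1$ and $t\le1/2$. The values of $b_i$ for which $z_i$ is within $th$ of $h\mathbb Z$ form intervals of length at most $3th$, around points spaced at least $2h/3$ apart. Their Gaussian measure is at most $Ct$. Summing over the conditions for regularity proves the first assertion.

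Now fix a cell $X$ of level $j$. Condition on $b$, on the random numbers of the algorithm, and on all weights except the inner weights of $X$. By Lemma 1 this determines whether $X_j=X$. It also determines the first query in $X$, if there is one, because the germs at points outside $X$ are determined.

Suppose $X_j=X$. Consider two choices of the inner weights, for both of which the root is $j$-regular and level $j$ is skipped. Denote the corresponding weights of $X$, gradients and roots by $\omega,F,z$ and $\tilde\omega,\tilde F,\tilde z$. Then
$$|\tilde z^{(j)}-z^{(j)}|\le2h_{j+1}.\tag{a}$$
Let $e$ be the unit vector of the coordinate $x^{(j)}$. All the cutoffs in $f_j$ equal $1$ near $\tilde z$. Hence
$$F(\tilde z)-F(z)=F(\tilde z)-\tilde F(\tilde z)=a(\omega-\tilde\omega)h_j\,\phi'(\tilde z^{(j)}/h_j)\,e+v,\qquad |v|\le3h_{j+1}.\tag{b}$$
The left side equals $A(\tilde z-z)$ for a symmetric $A$ with spectrum in $[2/3,4/3]$. By regularity, $|\phi'(\tilde z^{(j)}/h_j)|\ge c\delta^3$. Apply $e^{\mathsf T}A^{-1}$ to (b) and use (a). We get
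$$|\omega-\tilde\omega|\le C\theta/(a\delta^3)\le C\delta.$$
So the conditional probability that $z$ is $j$-regular and level $j$ is skipped is at most $C\delta$. Sum over $X$ and add the first assertion. ∎

THEOREM 2. For all $n\ge1$, $Q>1$ and $K\ge1$,
$$N_\infty\ \ge\ c_Q\,\frac{K}{\ln(2+K/n)}-2,$$
where $c_Q>0$ depends only on $Q$. For $Q\ge2$ it is an absolute constant.

PROOF. Suppose that $\epsilon\le\delta h_k/3$. The answer of the algorithm is then within $\delta h_k/2$ of $z$. If $z$ is $k$-regular, the answer lies in $X_k$, so every $X_j$ receives a query.

If $X_j$ and $X_{j+1}$ first receive a query at the same time, then level $j$ is skipped. So for $k$-regular $z$ the number of queries, including the answer, is at least $k$ minus the number of skipped levels. By Lemma 2 the expected number is at least $k(1-C\delta)\ge k/2$. The same bound then holds for some fixed choice of weights.

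We have $\ln(1/\theta)\le C_\eta\ln(2+k/n)$. Take $k=\lfloor c_\eta K/\ln(2+K/n)\rfloor$, with $c_\eta$ small. If $k\ge1$, the condition on $\epsilon$ holds, and $N_\infty\ge k/2-1$. If $k=0$, the assertion is trivial. Finally, $\eta=1/3$ for all $Q\ge2$. ∎

THE RANDOM PATH. We turn to the upper bound, and discard the notation of the construction above. Scale $x$ so that $\lambda=1$. Then $F$ is $1$-Lipschitz, and $G=F^{-1}$ is the gradient of a convex function, with $I\le G'\le QI$ almost everywhere.

Fix $\beta\in(0,1/2]$. This will be the factor gained by one Newton step. Put
$$P=(C_0nQK/\beta)^{10},\qquad L=\ln P,\qquad r_j=P^{-j},\qquad j^*=\lceil K/L\rceil+2 .$$
The absolute constant $C_0$ is chosen last. It ensures that every quantity below of size at most $C(nQ/\beta)^4\sqrt L/P$ is at most $P^{-1/2}$.

The version of Smale's method in Goldstein (1989) moves the right-hand side toward its final value along a line. We move it along a Brownian path. Let $g_1,g_2,\dots$ be independent standard Gaussian vectors, and put
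$$m_0=0,\qquad m_j=m_{j-1}+(r_{j-1}^2-r_j^2)^{1/2}g_j,\qquad b=\lim m_j .$$
Then $b$ has law $\gamma$. An algorithm that is given $b$ can produce $m_1,\dots,m_{j^*}$ with this joint law, by sampling from their conditional Gaussian law.

Let $G_j(y)=\mathbb E\,G(y+r_jg)$ and $J_j=G_j'(m_j)$. Each $G_j$ is a smooth diffeomorphism, and
$$I\le G_j'\le QI,\qquad |G_j-G|\le Q\sqrt n\,r_j .\tag{A}$$
The matrices $J_j$ form a martingale.

Let $\pi_j$ be the law of $m_{j+3}$ given $m_j$. It is Gaussian with mean $m_j$ and covariance $(r_j^2-r_{j+3}^2)I$. Consequently
$$\text{translation by } v \text{ moves } \pi_j \text{ by at most } |v|/r_j \text{ in total variation.}\tag{B}$$

For a matrix $\Delta$ with real eigenvalues greater than $-1$, let $\psi(\Delta)=\operatorname{tr}\Delta-\ln\det(I+\Delta)\ge0$. Define
$$\Delta_j(y)=J_j^{-1/2}G_{j+3}'(y)J_j^{-1/2}-I,\qquad D_j=P^{-1/2}+\int\psi(\Delta_j(y))\,d\pi_j(y).$$
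We always have $\|\Delta_j\|\le Q$ and $\psi(\Delta_j)\le nQ$.

LEMMA 3. $\displaystyle\sum_{j=0}^{j^*}\mathbb E D_j\le CnL$.

PROOF. The matrix $\Delta_j(y)$ has mean zero under $\pi_j$. Hence
$$\mathbb ED_j=P^{-1/2}+\mathbb E\ln\det J_j-\mathbb E\ln\det J_{j+3}.$$
The sum telescopes, and $0\le\ln\det J_j\le n\ln Q$. ∎

The function $\psi$ is quadratic near zero but grows only linearly at infinity. We therefore measure errors by $\Theta(t)=\sqrt{1+t^2}-1$, $t\ge0$. This function is increasing, convex, and comparable to $\min(t,t^2)$. As a function of $t^2$ it is concave, and hence subadditive. Also $\Theta(|t|)\le2(t-\ln(1+t))$ for $t>-1$. So for symmetric $\Delta>-I$ and for any matrix $M$,
$$\Theta(\|\Delta\|_F)\le2\psi(\Delta),\qquad \mathbb E\,\Theta(|Mg|)\le\Theta(\|M\|_F).\tag{C}$$

Lemma 3 concerns $G$, while we can evaluate only $F$. The next lemma passes from a map to its inverse without losing a power of $Q$ or of $n$.

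LEMMA 4. Let $\Phi(w)=w+V(w)$ be a smooth diffeomorphism of $\mathbb R^n$. Assume that $\Phi'$ is bounded and has positive real eigenvalues. Then for $0<\eta\le1$,
$$\gamma\{v:|\Phi^{-1}(v)-v|>\eta\}\le\frac C{\eta^2}\int\big[\Theta(|V|)+\Theta(\|V'\|)+\psi(V')\big]\,d\gamma .$$

PROOF. The set on the left is $\Phi(\{|V|>\eta\})$. By change of variables, $\gamma(\Phi(S))=\int_S\Lambda\,d\gamma$ for measurable $S$, where
$$\ln\Lambda=\operatorname{div}V-\langle w,V\rangle-\psi(V')-|V|^2/2 .$$
Let $\chi=\min(1,\max(0,2-2|V|/\eta))$. Since $\Lambda\ge1+\ln\Lambda$, the measure in question is at most $1-\int\chi(1+\ln\Lambda)\,d\gamma$. Gaussian integration by parts turns this into
$$\int\big[1-\chi+\chi\psi(V')+\chi|V|^2/2+\langle\nabla\chi,V\rangle\big]\,d\gamma .$$
Let $\iota$ be the indicator of $\{|V|\ge\eta/2\}$. Then $1-\chi\le\iota\le C\eta^{-2}\Theta(|V|)$ and $\chi|V|^2\le C\Theta(|V|)$. Finally, almost everywhere,
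$$|\langle\nabla\chi,V\rangle|\le2\|V'\|\iota\le2\iota+2\Theta(\|V'\|).\qquad∎$$

ALGORITHM BGN. The name stands for Brownian global Newton. The algorithm keeps a symmetric matrix $H_j$, with $I\le H_j\le QI$, as its estimate of $J_j$. Put
$$\delta=L^{-1/2},\qquad\alpha=\beta/16,\qquad\kappa=\alpha/36,\qquad q=\lceil\ln n\rceil+3.$$
Set $H_0=H_1=H_2=I$. Use SOLVE from $0$ to find $x_2$ with $|F(x_2)-m_2|\le r_1$. Then perform the following stage for $j=3,\dots,j^*$.

1. Put $H=H_{j-3}$, $x=x_{j-1}$ and $\rho=3Qr_{j-2}/\delta$. While $\rho>r_{j-1}/(2\sqrt Q)$, draw a fresh $g$ and take the Newton step
$$x\leftarrow x-H\Big(\frac{F(x+\rho H^{1/2}g)+F(x-\rho H^{1/2}g)}2-m_j\Big),\qquad\rho\leftarrow\beta\rho .$$
2. If $|F(x)-m_j|\le r_{j-1}$, put $x_j=x$ and $H_j=H_{j-1}$.
3. Otherwise the stage *fails*. Use SOLVE from $x_{j-1}$ to find $x_j$ with $|F(x_j)-m_j|\le r_{j-1}$. Obtain $H_j$ by REVISE below.

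Finish with SOLVE from $x_{j^*}$, with target $b$ and tolerance $\epsilon$.

ALGORITHM REVISE. Put $H=H_{j-1}$. The *product* $t$ of a vector $s\ne0$ is computed as follows. Let $v=H^{-1/2}s$ and $h=r_{j+1}/|v|$, and draw a fresh $y$ from $\pi_j$. Use SOLVE from $x_j$, with tolerance $r_{j+3}$, to find points $x'$ and $x''$ for the targets $y$ and $y+hv$. Put $t=H^{-1/2}(x''-x')/h$. The product of $0$ is $0$.

Draw $s_0$ from $\gamma$. For $i=0,\dots,q-1$, let $t_i$ be the product of $s_i$, and let $s_{i+1}=t_i-s_i$. If no pair satisfies $|t_i-s_i|>\alpha|s_i|/4$, put $H_j=H$. Otherwise let $(s,t)$ be the first such pair, and make an *update*: form
$$H^{1/2}(I+\kappa W)H^{1/2},\qquad W=\frac{(t-s)(t+s)^{\mathsf T}+(t+s)(t-s)^{\mathsf T}}{2|t-s|\,(|s|+|t|)},$$
and obtain $H_j$ by moving each of its eigenvalues to the nearest point of $[1,Q]$.

Let $\mathcal F_j$ be generated by $m_0,\dots,m_j$ and the random numbers drawn within stages up to $j$. Then $x_j$ and $H_j$ are $\mathcal F_j$-measurable, and the later increments of the path are independent of $\mathcal F_j$. Write
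$$\operatorname{dev}(H,J)=\|H^{-1/2}JH^{-1/2}-I\|.$$

LEMMA 5. On the event $\operatorname{dev}(H_{j-3},J_{j-3})\le\beta/4$, the probability given $\mathcal F_{j-3}$ that stage $j$ fails is at most $CL^2\beta^{-2}D_{j-3}$.

PROOF. Condition on $\mathcal F_{j-3}$, and drop the index $j-3$ from $H,J,\Delta,D$. Put
$$y=m_j,\quad z=G_j(y),\quad B=H^{-1/2}J^{1/2},\quad A=BB^{\mathsf T},\quad R=J^{-1}H^{1/2}.$$
The hypothesis gives $\|B\|\|B^{-1}\|\le2$, $\|A^{-1}\|\le8/7$ and $\|A^{-1}-I\|\le\beta/3$.

For each radius $\rho$ used in the stage, define
$$\Phi(w)=\rho^{-1}H^{-1/2}\big(G_j(y+\rho Rw)-z\big)=w+V(w).$$
Then
$$V'(w)=B\,\Delta(y+\rho Rw)B^{-1},\qquad V(w)=\int_0^1B\,\Delta(y+t\rho Rw)B^{-1}w\,dt .$$
The point $y$ has law $\pi_{j-3}$. By (B), for fixed $w$ and $t$ we may replace $y+t\rho Rw$ by $y$, at a cost of $3Q^{3/2}\sqrt L\,|w|/P$ in total variation. Convexity of $\Theta$, together with (C), now gives
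$$\mathbb E\int\big[\Theta(|V|)+\Theta(\|V'\|)+\psi(V')\big]\,d\gamma\le CD.$$
Let $Z_\rho=\{v:|\Phi^{-1}(v)-v|>\beta\delta/4\}$. Under our conditioning this set depends only on $y$ and $\rho$. By Lemma 4,
$$\mathbb E\,\gamma(Z_\rho)\le CL\beta^{-2}D.\tag{a}$$

Write the current point as $x=z+\rho H^{1/2}u$. Except with probability $n/P^2$ we have $|m_j-m_{j-1}|\le r_{j-2}$. In that case (A) gives $|x_{j-1}-z|\le3Qr_{j-2}$, so $|u|\le\delta$ at the first step.

Suppose that $|u|\le\delta$ at some step, and that neither $u+g$ nor $u-g$ lies in $Z_\rho$. The two queries are the points $G_j(y+\rho Rw_\pm)$, where $w_\pm=\Phi^{-1}(u\pm g)$. By (A), the mean of the two values of $F$ is
$$y+\rho R(u+\xi)+\zeta,\qquad|\xi|\le\beta\delta/4,\quad|\zeta|\le Q\sqrt n\,r_j .$$
Since $H^{1/2}R=A^{-1}$, the new point $x^+$ satisfies
$$\rho^{-1}|H^{-1/2}(x^+-z)|\le|(I-A^{-1})u|+|A^{-1}\xi|+2Q^2\sqrt n/P\le\beta\delta .$$
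So $|u|\le\delta$ holds again for the new radius. If this continues to the end of the loop, then $|x-z|\le r_{j-1}/2$, and by (A) the stage succeeds.

It remains to bound the chance of meeting $Z_\rho$. Condition also on $y$ and on everything before the step. The density of the law of $u+g$ with respect to $\gamma$, evaluated at $u+g$, is $\exp(\langle u,g\rangle+|u|^2/2)$. For $|u|\le\delta$ this exceeds $e^2$ with probability at most $1/P$. Hence
$$\Pr(u+g\in Z_\rho)\le e^2\gamma(Z_\rho)+1/P,$$
and likewise for $u-g$. Sum over the at most $CL$ steps and use (a). ∎

We next examine REVISE at stage $j$. In Lemmas 6 and 7 we condition on the path through $m_j$ and on all random numbers used in the stages before the call. We put
$$H=H_{j-1},\qquad J=J_j,\qquad B=H^{-1/2}J^{1/2},\qquad A=BB^{\mathsf T}.$$
By (A), each product has the form
$$t=As+e,\qquad e=B\bar\Delta B^{\mathsf T}s+e',\qquad|e'|\le4Q\sqrt n\,P^{-2}|s|,\tag{D}$$
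where $\bar\Delta$ is the mean of $\Delta_j$ over the segment from $y$ to $y+hv$. By (B), given the earlier products, each point of this segment has a law within $1/P$ of $\pi_j$.

Call the run *accurate* if $\|\bar\Delta\|\le\kappa$ for all its products. Define
$$\Psi(H,J)=\ln\det(H+J)-\tfrac12\ln\det H .$$

LEMMA 6. The run is inaccurate with probability at most $CL\beta^{-2}D_j$. An update increases $\Psi(\cdot,J)$ by at most $\kappa$. An update in an accurate run decreases it by at least $\kappa^2/2$.

PROOF. By convexity and (C), $\mathbb E\,\Theta(\|\bar\Delta\|_F)\le CD_j$ for each product. Markov's inequality gives the first assertion.

Moving eigenvalues into $[1,Q]$ does not increase $\Psi$. Indeed, let $M$ be positive definite, with eigenvalue $\sigma$ and unit eigenvector $v$. The derivative of $\Psi(M,J)$ with respect to $\sigma$ is $v^{\mathsf T}(M+J)^{-1}v-1/(2\sigma)$. Its first term lies between $1/(\sigma+Q)$ and $1/(\sigma+1)$. So the derivative is negative for $\sigma<1$ and positive for $\sigma>Q$.

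We have $\|W\|_F\le1$. Use the concavity of $\ln\det$, and the inequality $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$. They show that the change in $\Psi$ is at most $\kappa S+\kappa^2/2$, where
$$S=\operatorname{tr}\Big[\big((I+A)^{-1}-\tfrac12I\big)W\Big]=\frac{\big\langle t-s,\ ((I+A)^{-1}-\tfrac12I)(t+s)\big\rangle}{|t-s|\,(|s|+|t|)} .$$
Clearly $|S|\le1/2$, which gives the second assertion.

Since $t+s=(I+A)s+e$, we also have
$$S\le\frac{-|t-s|/2+|(I+A)^{-1}e|}{|s|+|t|}.\tag{a}$$
In an accurate run, (D) gives $\langle s,t\rangle\ge\frac12|B^{\mathsf T}s|^2-\frac12|s|^2$. Hence $|B^{\mathsf T}s|\le|s|+|t|$. Moreover $\|(I+A)^{-1}B\|\le1/2$ and $|e'|\le\kappa|s|/2$. It follows that
$$|(I+A)^{-1}e|\le\kappa(|s|+|t|).\tag{b}$$
The chosen pair satisfies
$$|s|+|t|\le2|s|+|t-s|\le9|t-s|/\alpha=|t-s|/(4\kappa).\tag{c}$$
From (a), (b) and (c) we get $S\le-\kappa$. ∎

LEMMA 7. There is an absolute constant $c_0>0$ with the following property. If $\operatorname{dev}(H,J)\ge\alpha$ and $D_j\le c_0(\alpha/q)^2$, then REVISE makes an update with probability at least $1/2$.

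PROOF. Let $M=A-I$ and $\nu=\|M\|\ge\alpha$. Then $\|B\|^2\le1+\nu\le2\nu/\alpha$. Write $s_i=M^is_0+z_i$. By (D), $z_0=0$ and $z_{i+1}=Mz_i+e_i$.

Let $y$ have law $\pi_j$ and be independent of $(s_0,s_i)$. By (D) and (B),
$$\mathbb E|e_i|\le\|B\|\,\mathbb E|\Delta_j(y)B^{\mathsf T}s_i|+(nP)^{-1/2}\,\mathbb E|s_i| .$$
By (C) and Jensen's inequality, $\mathbb E\|\Delta_j(y)\|_F\le C\sqrt{D_j}$. For a fixed matrix $Y$ we have $\mathbb E|YM^is_0|\le\nu^i\|Y\|_F$. Splitting $s_i$ into its two parts, we obtain
$$\mathbb E|e_i|\le\nu\vartheta\,(\nu^i+\mathbb E|z_i|),\qquad\vartheta=C\sqrt{D_j}/\alpha .$$
Thus $1+\nu^{-i}\mathbb E|z_i|$ grows by at most the factor $1+\vartheta$ at each step. For small $c_0$ this gives $\mathbb E|z_q|\le\nu^q/100$.

Take a unit eigenvector of $M$ whose eigenvalue has modulus $\nu$. With probability at least $0.8$, the component of $s_0$ along it has modulus at least $1/4$. Also $|z_q|\le\nu^q/8$ with probability at least $0.92$, and $|s_0|\le3\sqrt n$ with probability at least $8/9$.

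All three events hold together with probability greater than $1/2$. Then $|s_q|\ge\alpha^q/8$. Without an update we would have $|s_q|\le3\sqrt n\,(\alpha/4)^q$, which is smaller. ∎

CLAIM 1. The expected number of failed stages is at most $CnL^3\beta^{-3}$.

PROOF. Let $U'$ and $U''$ count the updates in accurate and in inaccurate runs, and let $U=U'+U''$. By Lemmas 3 and 6, $\mathbb EU''\le CnL^2\beta^{-2}$.

The function $\Psi$ is concave in its second argument, and $J_j$ is a martingale for $\mathcal F_j$. Hence
$$\mathbb E\Psi(H_{j-1},J_j)\le\mathbb E\Psi(H_{j-1},J_{j-1}).$$
Also $\Psi(H_j,J_j)\ge0$ and $\Psi(I,J_2)\le n\ln(1+Q)$. Lemma 6 now gives
$$\tfrac12\kappa^2\,\mathbb EU'\le n\ln(1+Q)+\kappa\,\mathbb EU''.$$
Therefore $\mathbb EU\le CnL^2\beta^{-3}$.

Assign each failed stage $j$ to the first of the following cases that applies.

a) $H_{j-1}\ne H_{j-3}$. There are at most $2U$ such stages.

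b) $\operatorname{dev}(H_{j-3},J_{j-3})\le\beta/4$. By Lemmas 3 and 5, the expected number is at most $CnL^3\beta^{-2}$.

c) $\operatorname{dev}(J_{j-3},J_j)>\alpha$, or $D_j>c_0(\alpha/q)^2$. Note that $\operatorname{dev}(J_{j-3},J_j)=\|\Delta_{j-3}(m_j)\|$. By (C), Markov's inequality and Lemma 3, the expected number is at most $CnL^3\beta^{-2}$.

d) None of the above. Then $\operatorname{dev}(H_{j-1},J_j)>\alpha$. For otherwise
$$\frac{1-\alpha}{1+\alpha}H_{j-3}\le J_{j-3}\le\frac{1+\alpha}{1-\alpha}H_{j-3},$$
and we would be in case b). Case d) is determined before REVISE is called. By Lemma 7, its expected number is at most $2\,\mathbb EU$. ∎

THEOREM 3. Let $\ell=\ln(3nQK)$ and $n^*=nT\ell^5$. For all $n\ge1$, $Q>1$ and $K\ge1$,
$$N_1\ \le\ C\Big(n^*+\frac K{\ln(2+K/n^*)}\Big).$$

PROOF. The last call of SOLVE ensures that the answer of BGN is always correct.

Steps 1 and 2 of a stage use at most $CL/\ln(1/\beta)$ queries. Over all stages this is at most $C(K+L)/\ln(1/\beta)$.

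In every call of SOLVE, the ratio of the initial residual to the tolerance is at most $P^4(2+|g|)$ for some standard Gaussian vector $g$. So the call costs at most $CTL$ when $|g|\le P$. The event $|g|>P$ adds at most $CTn/P$ to the expected cost of each possible call, and at most $CT$ in all.

There are two calls outside the stages, and at most $2q+1\le CL$ in each failed stage. By Claim 1, the expected total is at most
$$C\Big(\frac K{\ln(1/\beta)}+\frac{nTL^5}{\beta^3}\Big).$$
Take $\beta=\frac12(1+K/n^*)^{-1/4}$. Then $L\le C\ell$ and $\ln(1/\beta)\ge\frac14\ln(2+K/n^*)$. The second term is at most $Cn^*(1+K/n^*)^{3/4}$, which is within the stated bound. ∎

REMARK 1. The upper bound uses only strong convexity and a Lipschitz gradient. The condition $F(0)=0$ enters only in the first call of SOLVE. Thus, after rescaling, BGN applies to $b=b_0+\sigma g$ with any known $b_0$ and $\sigma>0$, any starting point $x_0$, and tolerance $\sigma e^{-K}$. The extra cost is at most $CT\ln(2+|F(x_0)-b_0|/\sigma)$.

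COROLLARY. Let $Q\ge2$ and $K\ge C\ln3n$, and put $N^*=K/\ln(2+K/n)$.

a) If $K\ge nT^2\ell^{10}$, then $cN^*\le N_\infty\le N_1\le CN^*$, with absolute constants.

b) If $K\le n$ or $K\ge n\ln^6(3n)$, the same holds with the upper constant depending on $Q$.

c) If $n<K<n\ln^6(3n)$, the conclusion of b) holds with an extra factor $\ln\ln20n$ in the upper bound.

PROOF. The lower bounds are Theorem 2. In a) we have $K/n^*\ge(K/n)^{1/2}\ge1$, and Theorem 3 gives the upper bound.

If $K\ge n\ln^6(3n)$, then $\ell\le C_Q(K/n)^{1/6}$. So $K/n^*\ge c_Q(K/n)^{1/6}$, and Theorem 3 applies again. In the remaining cases use SOLVE alone, whose expected cost is at most $C_QK$. ∎

**Comparing the algorithms.** For $Q\ge2$ and $K\ge C\ln(3nQ)$, the query counts are, up to constants:

$$\begin{aligned}
\text{SOLVE}&:\quad TK\\
\text{BGN, on average}&:\quad n^*+K/\ln(2+K/n^*)\\
\text{any local method, on average, at least}&:\quad K/\ln(2+K/n).
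\end{aligned}$$

In the first line the conditioning multiplies the number of digits. In the second it is paid for once. For example, take $Q=K=n^2$ with $n$ large. The worst-case bound of Nemirovski and Yudin for deterministic methods is then of order $n^3/\ln n$, while the average cost lies between $cn^2/\ln n$ and $Cn^2\ln^5n$.

In ranges a) and b) of the Corollary, exact Hessians save at most a constant factor over gradients. When $n\ge K$, Theorem 2 rules out any uniform rate faster than linear. So Goldstein's conclusion, which was drawn for Hilbert space, survives averaging as long as the dimension exceeds the number of digits.

These counts are for queries only. A Newton step of BGN also takes $O(n^2)$ arithmetic operations, and an update takes one diagonalization. The method of centers of gravity is expensive to carry out. Using only the accelerated gradient method in SOLVE avoids it, at the price of replacing $T$ by $\sqrt Q$. We do not know how much of the factor $T$ in $n^*$ is necessary.
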